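\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{{\mathscr F}}
\newcommand{\G}{{\mathscr G}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\Large\bf On the Convexity of Solvability Set\\[3pt] of Meshed AC Networks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
We study the image of the quadratic map defined by the AC Power Flow equations on a network of arbitrary topology. When all lines share the same $r/x$ ratio, we rewrite these equations as a single matrix Riccati equation. Its linearization preserves the semidefinite order exactly when the reciprocal transfer impedances form a conditionally negative semi-definite matrix. Under this condition the whole solvability set is convex, every feasible injection has a solution with the highest voltage at all buses, and Newton's method converges to it from the flat start whenever any solution exists. The condition holds for every network, of any size, in which the transfer impedances inside each meshed block differ by a factor of at most $2\sqrt2-1$. This factor cannot be raised above $2$. For networks with unequal $r/x$ ratios we give explicit half-spaces, independent of the number of buses, inside which the solvability set is convex. Examples show that convexity can fail without such hypotheses.

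\tableofcontents

\section{Introduction and Main Results}

An AC network is a connected graph on the buses $0,1,\dots,n$, in which the line $e=jk$ has a complex admittance $y_e$. Bus $0$ is the slack, $V_0=1$. The power injections are quadratic functions of the remaining voltages,
\begin{equation}\label{PF}
S_j=V_j\sum_{k\sim j}\bar y_{jk}(\bar V_j-\bar V_k)\ ,\qquad j=1,\dots,n\ .
\end{equation}
The image $\F\subset\C^n\simeq\R^{2n}$ of this map is the solvability set. We assume that the buses $1,\dots,n$ stay connected after the slack is removed. Otherwise $\F$ is a direct product and each factor can be treated separately.

Deciding convexity of the image of a general quadratic map is NP-hard \cite{RG}, and $\F$ can be non-convex \cite{HD}. Dymarsky \cite{D} related convexity to the absence of ``flat edges'' on the boundary, and proved in this way that $\F$ is convex for DC networks of any topology. For AC networks the corresponding results are confined to trees. If a tree is \emph{homogeneous}, i.e.~all $y_e$ have the same argument, then $\F$ is convex \cite{DT} and every feasible injection has a highest-voltage solution \cite{DMS}. For meshed networks there are sufficient conditions of solvability, which describe subsets of $\F$ \cite{BZ,CS}. There are also exactness results for convex relaxations, which require special cycle structure or phase shifters \cite{SL,Low}. Dymarsky and Turitsyn \cite{DT} posed two problems: to find further classes of networks with convex $\F$, and to find analytic bounds on the convex part of $\F$ for networks that are not homogeneous. We address both, with no restriction on the topology.

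Let the network be homogeneous, $y_e=e^{-i\psi}g_e$ with $g_e>0$. Replacing $S$ by $e^{-i\psi}S$ we may take $\psi=0$. Let $Y$ be the Laplacian of the conductances $g_e$ with the slack row and column removed, and let $Z=Y^{-1}$ be the impedance matrix. All its entries are positive. In terms of the conjugate currents $x$, defined by $V=\one+Z\bar x$, the map \eqref{PF} becomes\footnote{Here $\one=(1,\dots,1)^T$, the symbol $\circ$ is the entrywise product, and ${}^*$ is hermitian conjugation.}
\begin{equation}\label{map}
S=f(x)=x+(Z\circ xx^*)\one\ .
\end{equation}
We consider \eqref{map} for any hermitian $Z\succ0$ with non-zero entries. The quantity $\one^*(Z\circ xx^*)\one$, equal for a network to $\sum_eg_e|V_j-V_k|^2$, will be called the losses. The semidefinite relaxation of $\F$ is the convex set
\begin{equation}\label{G}
\G=\{x+(Z\circ W)\one:\ W\succeq xx^*\}\supset\F\ .
\end{equation}
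The central object is the matrix of \emph{entrywise} reciprocals, $D_{jk}=1/Z_{jk}$. We say that $Z$ satisfies the \emph{Pick condition} if
\begin{equation}\label{Pick}
\xi^*D\,\xi\le0\qquad\text{whenever}\quad \xi_1+\dots+\xi_n=0\ .
\end{equation}
The condition is \emph{strict} if equality occurs only for $\xi=0$. Checking it takes one eigenvalue computation.

\medskip\noindent{\bf Proposition 1.} Suppose $Z$ satisfies \eqref{Pick}.
\begin{itemize}
\item[(a)] The image $\F$ is convex, and $\F=\G$.
\item[(b)] For each $S\in\F$ there is a solution $x_\star$, with voltages $V^\star$, such that every other solution has $|V_p|\le|V_p^\star|$ at all buses and strictly larger losses. As functions on $\F$, each $|V^\star_p|^2$ is concave and increasing in every $\re S_j$, and the losses of $x_\star$ are convex.
\item[(c)] Newton's method for $f(x)=S$, started at $x=0$, is well defined and converges if and only if $S\in\F$. The limit is $x_\star$.
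\item[(d)] The connected component of $x=0$ in the set where the Jacobian of $f$ is invertible is mapped by $f$ diffeomorphically onto the interior of $\F$. The inverse map is $S\mapsto x_\star$.
\end{itemize}

\noindent{\it Comment 1.} Newton's method is invariant under real affine changes of variables. The iteration in (c) is therefore the usual Newton--Raphson method in rectangular voltage coordinates, started at $V=\one$. No bound on the loading is assumed, and $S$ may lie on the boundary of $\F$.

\noindent{\it Comment 2.} If the no-load voltages $V^0_j\neq0$ differ from $1$, so that $V=V^0+Z\bar x$, a diagonal rescaling gives \eqref{map} with the matrix $Z_{jk}/(V_j^0\bar V_k^0)$. Thus the test also applies to lossless networks with shunts, phase shifters or several sources, provided this matrix is positive-definite with non-zero entries.

\noindent{\it Comment 3.} Condition \eqref{Pick} implies that $D$ has exactly one positive eigenvalue. This is the McCullough--Quiggin criterion for $Z$ to be a complete Nevanlinna--Pick kernel \cite{AM}, whence the name. The solution $x_\star$ is an analogue of the outer factor in such spaces \cite{JM,AHMR}, and (c) is an analogue of Wilson's theorem on spectral factorization \cite{Wilson}. These results are not used below.

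\medskip
The next statement shows which networks pass the test. A \emph{block} is a maximal subnetwork that cannot be disconnected by removing one bus. A block is either a single line or \emph{meshed}, i.e.~it contains a cycle.

\medskip\noindent{\bf Proposition 2.} A homogeneous network satisfies \eqref{Pick} if for each meshed block $B$
\begin{equation}\label{ratio}
\max_{j,k\in B\setminus\{0\}}Z_{jk}\ \le\ (2\sqrt2-1)\min_{j,k\in B\setminus\{0\}}Z_{jk}\ .
\end{equation}
If these inequalities are strict, so is \eqref{Pick}. The statement becomes false if $2\sqrt2-1\approx1.83$ is replaced by any number greater than $2$.

\medskip
\noindent{\it Comment 4.} If $B$ is fed through its bus $s\ne0$, the minimum in \eqref{ratio} is $Z_{ss}$ and the maximum is the largest Thevenin impedance $Z_{jj}$ in $B$. So it is enough that the short-circuit power at each bus of a meshed block be at least $55\%$ of its value at the entry bus. The number of buses and loops plays no role, and radial parts are unrestricted. For trees \eqref{ratio} is vacuous, and we recover the convexity theorem of \cite{DT} and the highest-voltage solution of \cite{DMS}.

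\medskip
Without homogeneity $\F$ is non-convex already for three buses \cite{DT}. Following \cite{D,DGVP}, one should then look for a hyperplane that cuts off a convex part. Let the slack be joined to bus $1$ only, through a source impedance $z_s$. We multiply all admittances by $z_s$, which multiplies $S$ by $\bar z_s$ and gives $y_{01}=1$. The other lines will be called \emph{internal}.

\medskip\noindent{\bf Proposition 3.}
\begin{itemize}
\item[(a)] Let all internal lines have the same argument, $\arg y_e=\phi\in(0,\pi/2)$. Let $\zeta$ be the infimum of those $t>0$ for which the resistive network with internal conductances $|y_e|$ and source resistance $t$ satisfies \eqref{ratio}. If $\zeta\le\cos\phi$, the following set is convex:
\begin{equation}\label{cutA}
\Big\{S\in\F:\ \im\sum_jS_j\ge-\frac{\cos\phi-\zeta}{2\sin\phi}\Big\}\ .
\end{equation}
\item[(b)] Let the internal lines have arbitrary arguments, $|\arg y_e|\le\delta$, where $0<\delta<\pi/2$. Let $r$ be the largest effective resistance from bus $1$ to another bus in the internal network with conductances $\re y_e$. If $4\sqrt r<\cos\delta$, the following set is convex:
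\begin{equation}\label{cutB}
\Big\{S\in\F:\ \re\sum_jS_j\le\frac{\beta^2-1}{4}\Big\}\ ,\qquad \beta=\frac{\cos\delta-4\sqrt r}{\sin\delta}\ .
\end{equation}
\end{itemize}

\noindent{\it Comment 5.} Part (a) describes a uniform network behind a more inductive transformer. The case $\phi<0$ follows by complex conjugation. If the transformer is a pure reactance, \eqref{cutA} contains \emph{all} feasible injections with a net consumption of real power, whatever the reactive powers are. In part (b) the number $\beta^2/4$ plays the role of $z_{\max}$ of \cite{D}. The bound in (a) is attained when $\zeta=0$, and the bound in (b) is attained in the limit $r\to0$.

\noindent{\it Comment 6.} We do not claim that \eqref{Pick} is necessary for convexity, and we do not know the best constant in \eqref{ratio}. Upper voltage limits and voltage-controlled buses are not covered.

\medskip
Proposition 1 is proved in section \ref{sec:convex}, Proposition 2 in section \ref{sec:green}, and Proposition 3 in section \ref{sec:cut}. Section \ref{sec:ex} contains an application to Optimal Power Flow, a homogeneous network with non-convex $\F$, and the examples behind the sharpness claims.

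\section{Convexity of $\F$}\label{sec:convex}

The idea is to take the matrix $N=Z\circ xx^*$ as the unknown. Fix $S$. For a hermitian matrix $N$ put
\begin{equation}\label{Ric}
x(N)=S-N\one\ ,\qquad \cR(N)=x(N)\,x(N)^*-D\circ N\ .
\end{equation}
Solutions of $f(x)=S$ are in one-to-one correspondence with hermitian solutions of the Riccati equation $\cR(N)=0$. Similarly, substituting $N=Z\circ W$ in \eqref{G}, we see that $S\in\G$ if and only if $\cR(N)\preceq0$ for some $N$. We call such $N$ a \emph{relaxed solution}.

For $w\in\C^n$ define a linear operator on hermitian matrices,
\begin{equation}
\cL_wH=D\circ H+H\one\,w^*+w\,\one^*H\ .
\end{equation}
The derivative of $\cR$ at $N$ is $-\cL_{x(N)}$. For any $w,N,N'$, with $x=x(N)$ and $x'=x(N')$, expanding both sides gives
\begin{equation}\label{key}
\cL_w(N'-N)=\cR(N)-\cR(N')+(x'-w)(x'-w)^*-(x-w)(x-w)^*\ .
\end{equation}

The operator $\cL_x$ is invertible exactly when the Jacobian $f'(x)$ is. Indeed, $f'(x)u=u+H\one$ with $H=Z\circ(ux^*+xu^*)$. If this vanishes for some $u\ne0$, then $H\ne0$ and $\cL_xH=0$. Conversely, if $\cL_xH=0$ and $H\neq0$, then $u=-H\one$ satisfies $H=Z\circ(ux^*+xu^*)$. Hence $u\ne0$ and $f'(x)u=0$.

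\medskip\noindent{\bf Lemma 1.} The operators $e^{-t\cL_w}$ preserve the cone of positive semi-definite matrices for all $w$ and all $t\ge0$ if and only if \eqref{Pick} holds.

\noindent{\it Proof.} For a bus $p$ define
\begin{equation}\label{Gamma}
\Gamma^p_{jk}=D_{jp}+D_{pk}-D_{jk}-D_{pp}\ .
\end{equation}
Then $\eta^*\Gamma^p\eta=-\xi^*D\xi$ for $\xi=\eta-(\one^*\eta)e_p$, so \eqref{Pick} gives $\Gamma^p\succeq0$. We have
\[
-\cL_wH=-AH-HA^*+\Gamma^p\circ H\ ,\qquad A=\operatorname{diag}(D_{jp}-D_{pp}/2)+w\one^*\ .
\]
The first two terms generate the maps $H\mapsto e^{-tA}He^{-tA^*}$, which preserve the cone. The last term and its exponential preserve the cone by the Schur product theorem. The Lie product formula gives the claim.

Conversely, apply $e^{-t\cL_0}$ to $\one\one^*$. The resulting matrix, with entries $e^{-tD_{jk}}$, is positive semi-definite. Evaluating it on $\xi$ with $\one^*\xi=0$ and differentiating at $t=0$ gives \eqref{Pick}. \hfill$\square$

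\medskip
From now on we assume \eqref{Pick}. Let $\sigma(w)$ be the smallest real part of an eigenvalue of $\cL_w$. We use the Perron--Frobenius theorem for cones \cite{SV}: if a semigroup $e^{-t\cL}$ preserves a closed convex pointed cone with non-empty interior, then the smallest real part of the spectrum of $\cL$ is an eigenvalue of the adjoint operator, with an eigenvector in the dual cone. In our case there is $\Pi\succeq0$, $\Pi\ne0$, such that
\begin{equation}\label{PFv}
\tr(\Pi\,\cL_wH)=\sigma(w)\tr(\Pi H)\qquad\text{for all }H\ .
\end{equation}
Call $w$ \emph{stable} if $\sigma(w)>0$. For stable $w$ the inverse $\cL_w^{-1}=\int_0^\infty e^{-t\cL_w}dt$ preserves the cone. The point $w=0$ is stable. Indeed, the eigenvalues of $\cL_0$ are the entries of $D$, and \eqref{Pick} gives $2\re D_{jk}\ge D_{jj}+D_{kk}>0$.

We can now apply Kleinman's argument \cite{K}, in the form given to it by Damm and Hinrichsen \cite{DH} for the Riccati equations of stochastic control. Let $x_0=0$. One Newton step for $f(x)=S$ reads
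\[
x_{k+1}+N_{k+1}\one=S\ ,\qquad N_{k+1}=Z\circ(x_{k+1}x_k^*+x_kx_{k+1}^*-x_kx_k^*)\ .
\]
Therefore
\begin{equation}\label{res}
x_{k+1}=x(N_{k+1})\ ,\qquad \cR(N_{k+1})=d_kd_k^*\ ,\qquad d_k=x_{k+1}-x_k\ .
\end{equation}
Let $S\in\G$, let $\hat N$ be any relaxed solution, and put $\hat x=x(\hat N)$. We show by induction that all $x_k$ are stable and that $N_{k+1}\preceq\hat N$.

Suppose $x_k$ is stable. Then $f'(x_k)$ is invertible and $x_{k+1}$ is defined. Identity \eqref{key} with $w=x_k$ gives
\[
\cL_{x_k}(\hat N-N_{k+1})=-\cR(\hat N)+(\hat x-x_k)(\hat x-x_k)^*\succeq0\ .
\]
Hence $H=\hat N-N_{k+1}\succeq0$. The same identity with $w=x_{k+1}$ gives $\cL_{x_{k+1}}H\succeq d_kd_k^*$. Assume that $\sigma(x_{k+1})\le0$, and take $\Pi$ from \eqref{PFv} for $w=x_{k+1}$. Then
\[
0\ge\sigma(x_{k+1})\tr(\Pi H)\ge d_k^*\,\Pi\, d_k\ ,
\]
so $\Pi x_{k+1}=\Pi x_k$. But the left-hand side of \eqref{PFv} depends on $w$ only through $\Pi w$. Therefore $\sigma(x_{k+1})\le 0$ is also an eigenvalue of $\cL_{x_k}$, contrary to the stability of $x_k$. This completes the induction.

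A third application of \eqref{key} gives $\cL_{x_{k+1}}(N_{k+2}-N_{k+1})=d_kd_k^*\succeq0$. Thus
\[
N_1\preceq N_2\preceq\dots\preceq\hat N\ ,
\]
and the sequence converges to some $N_\star$. Then $x_k\to x_\star=x(N_\star)$ and $d_k\to0$, so $\cR(N_\star)=0$ by \eqref{res}. We have found a solution for every $S\in\G$, which proves part (a). If the Newton iterates converge for some $S$, then \eqref{res} shows that their limit is a solution. This proves part (c).

The iterates do not depend on $\hat N$. Hence $N_\star$ is the \emph{least} relaxed solution,
\begin{equation}\label{least}
\cR(\hat N)\preceq0\quad\Longrightarrow\quad N_\star\preceq\hat N\ .
\end{equation}

\subsection{Meaning of the least solution}

The losses are equal to $\one^*N\one$. If $\hat N$ is another solution with the same losses, then \eqref{least} gives $(\hat N-N_\star)\one=0$, so $\hat x=x_\star$. Thus $x_\star$ has strictly the smallest losses.

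To compare voltages we introduce the affine function
\begin{equation}
v_p(S,N)=1+2\re\sum_jZ_{jp}S_j-\sum_{j,k}T^p_{jk}N_{jk}\ ,\qquad
T^p_{jk}=Z_{jp}Z_{pk}\,(\Gamma^p_{jk}+D_{pp})\ .
\end{equation}
By \eqref{Gamma}, $T^p_{jk}=Z_{jp}+Z_{pk}-Z_{jp}Z_{pk}D_{jk}$. Substituting $x=x(N)$ in $\bar V_p=1+\sum_jZ_{jp}x_j$ we find
\begin{equation}\label{vp}
v_p(S,N)=|V_p|^2-\sum_{j,k}Z_{jp}Z_{pk}\,\cR(N)_{jk}\ .
\end{equation}
In particular $v_p=|V_p|^2$ on solutions. The matrix $T^p$ is an entrywise product of two positive semi-definite matrices, so $v_p$ is non-increasing in $N$. By \eqref{least},
\begin{equation}\label{max}
|V^\star_p|^2=\max\{v_p(S,N):\ \cR(N)\preceq0\}\ ,
\end{equation}
and the same matrix $N_\star$ attains the maximum for all $p$.

The set of pairs $(S,N)$ with $\cR(N)\preceq0$ is convex. Hence \eqref{max} is concave in $S$, and the losses $\min\one^*N\one$ are convex in $S$. Finally, for $t>0$ the pair $(S+te_j,\,N_\star+te_je_j^*)$ has the same $x$ as $(S,N_\star)$, and its residual is $\cR=-tD_{jj}e_je_j^*$. By \eqref{vp} and \eqref{max}, $S+te_j\in\F$ and
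\[
|V^\star_p|^2(S+te_j)\ge|V^\star_p|^2(S)+t\,|Z_{jp}|^2/Z_{jj}\ .
\]
This proves part (b).

For part (d), let $\Omega$ be the open set of stable points. If $x\in\Omega$ and $S=f(x)$, then \eqref{key} with $w=x$ shows that $Z\circ xx^*$ is the least relaxed solution, so $x=x_\star(S)$. Thus $f$ is injective on $\Omega$. It is also a local diffeomorphism there, so $f(\Omega)$ lies in the interior of $\F$.

Conversely, let $S$ be an interior point. For small $\epsilon>0$ there is $x$ with $f_j(x)=S_j-\epsilon Z_{jj}$ for all $j$. Then $\hat N=Z\circ(xx^*+\epsilon I)$ has $\cR(\hat N)=-\epsilon I$. By \eqref{key}, $\cL_{x_\star}(\hat N-N_\star)\succeq\epsilon I$, while $\hat N-N_\star\succeq0$. Now \eqref{PFv} gives $\sigma(x_\star)>0$.

Hence $f$ maps $\Omega$ diffeomorphically onto the interior of the convex set $\F$, and $\Omega$ is connected. On the boundary of $\Omega$ we have $\sigma=0$, so $\cL_x$ and $f'(x)$ are singular there by \eqref{PFv}. Therefore $\Omega$ is the component described in (d). Proposition 1 is proved.

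\section{Connection with the Green function of the network}\label{sec:green}

In this section the network is resistive and bus $0$ is grounded. Functions on the buses vanish at $0$, and for a line $e=jk$ we write $\Delta u=u_j-u_k$. For real functions put
\[
E(u,v)=u^TYv=\sum_eg_e\,\Delta u\,\Delta v\ ,
\]
and for real or complex $u$ put $E(u)=\sum_eg_e|\Delta u|^2$. The matrix $Z=Y^{-1}$ is the Green function, extended by zero to bus $0$. We write $Z_{\max}=\max_jZ_{jj}$, which is also the largest entry of $Z$. The next two lemmas hold for every connected network.

\medskip\noindent{\bf Lemma 2.} One has $Z\circ Z\preceq2Z_{\max}\,Z$. Also, $E(uv)\le2Z_{\max}E(u)E(v)$ for all complex functions $u,v$.

\noindent{\it Proof.} Let $\varphi_\alpha$ be an $E$-orthonormal basis of real functions, so that $Z=\sum_\alpha\varphi_\alpha\varphi_\alpha^T$. For real $h$ and $\xi=Yh$ we have
\[
\xi^TZ\xi=E(h)\ ,\qquad \xi^T(Z\circ Z)\xi=\sum_{\alpha,\beta}E(h,\varphi_\alpha\varphi_\beta)^2\ .
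\]
Let $\langle u\rangle=(u_j+u_k)/2$ be the mean of $u$ on a line, and define two square matrices
\[
b_{\alpha\beta}=\sum_eg_e\,\Delta h\,\langle\varphi_\alpha\rangle\,\Delta\varphi_\beta\ ,\qquad m_{\alpha\beta}=E(h\varphi_\alpha,\varphi_\beta)\ .
\]
The product rule $\Delta(uv)=\langle u\rangle\Delta v+\langle v\rangle\Delta u$ gives $E(h,\varphi_\alpha\varphi_\beta)=(b+b^T)_{\alpha\beta}$ and $b-b^T=m-m^T$. In the Frobenius norm, therefore,
\begin{equation}\label{par}
\xi^T(Z\circ Z)\xi=\|b+b^T\|^2=4\|b\|^2-\|m-m^T\|^2\ .
\end{equation}
Bessel's inequality in the index $\beta$ bounds the first term,
\[
4\|b\|^2\le4\sum_\alpha\sum_eg_e(\Delta h)^2\langle\varphi_\alpha\rangle^2=\sum_eg_e(\Delta h)^2(Z_{jj}+2Z_{jk}+Z_{kk})\ .
\]
The second term can be calculated exactly, since $m$ is the matrix of multiplication by $h$. Using the identity $E(h\varphi)-E(h^2\varphi,\varphi)=\sum_eg_e(\Delta h)^2\varphi_j\varphi_k$, we get
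\[
\|m-m^T\|^2=2\|m\|^2-2\tr m^2=2\sum_\alpha\big(E(h\varphi_\alpha)-E(h^2\varphi_\alpha,\varphi_\alpha)\big)=2\sum_eg_e(\Delta h)^2Z_{jk}\ .
\]
So \eqref{par} is at most $\sum_eg_e(\Delta h)^2(Z_{jj}+Z_{kk})\le2Z_{\max}E(h)$. This is the first claim.

Extend $E(\cdot,\cdot)$ bilinearly to complex functions. Separating real and imaginary parts, we obtain $\sum_{\alpha,\beta}|E(h,\varphi_\alpha\varphi_\beta)|^2\le2Z_{\max}E(h)$ for complex $h$. Expanding $u$ and $v$ in the basis gives $|E(h,uv)|^2\le2Z_{\max}E(h)E(u)E(v)$. The choice $h=\overline{uv}$ yields the second claim. \hfill$\square$

\medskip\noindent{\bf Lemma 3.} For $a\ge0$ let $Z^{(a)}_{jk}=\min(Z_{jk},a)$. Then $-Z\preceq Z^{(a)}\preceq Z$.

\noindent{\it Proof.} Let $u$ be a column of $Z$ and let $v=\min(u,a)$. If $u_j\le a$, then $(Yv)_j\ge(Yu)_j\ge0$. If $u_j>a$, then $v$ is maximal at $j$, and again $(Yv)_j\ge0$. Moreover
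\[
\sum_j(Yv)_j=\sum_{j\sim0}g_{0j}v_j\le\sum_{j\sim0}g_{0j}u_j=1\ .
\]
So $YZ^{(a)}$ is a non-negative matrix with column sums at most $1$, and its spectral radius is at most $1$. It is similar to the symmetric matrix $Y^{1/2}Z^{(a)}Y^{1/2}$, and the claim follows. \hfill$\square$

\subsection{Criterion for the Pick condition}

Suppose first that all $Z_{jk}$, $j,k\geq1$, lie in an interval $[z,R]$ with $z>0$ and $R=Z_{\max}$. Since $D$ is real, it is enough to test \eqref{Pick} on real $\xi$ with zero sum. Normalize $\xi^TZ\xi=1$ and put $p(a)=\xi^TZ^{(a)}\xi$. Then $p(a)=0$ for $a\le z$, and $|p(a)|\le1$ by Lemma 3. For $0\le t\le R$ we have $\int_0^R\min(t,a)\,da=Rt-t^2/2$, so Lemma 2 gives
\begin{equation}\label{mean}
\int_z^Rp(a)\,da=\xi^T\big(RZ-\tfrac12Z\circ Z\big)\xi\ge0\ .
\end{equation}
For $z\le t\le R$ one checks by differentiation that
\[
-\frac1t={\rm const}+\frac t{R^2}+\int_z^R\frac2{a^3}\min(t,a)\,da\ .
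\]
We apply this to the entries of $Z$. The constant drops out because $\xi$ has zero sum. With $s=(z+R)/2$, and using \eqref{mean} in the first inequality,
\begin{equation}
-\xi^TD\xi=\frac1{R^2}+\int_z^R\frac{2p(a)}{a^3}\,da\ \ge\ \frac1{R^2}-\int_z^R\Big|\frac2{a^3}-\frac2{s^3}\Big|\,da=\frac2{s^2}-\frac1{z^2}\ .
\end{equation}
The right-hand side is non-negative exactly when $R\le(2\sqrt2-1)z$, and positive when this inequality is strict. This proves the criterion for a single meshed block containing the slack.

A general network is built from the block containing the slack by attaching one block $B$ at a time, at a single bus $s\ne0$. Let $Z'$ be the impedance matrix before $B$ is attached. Currents injected into the old part do not enter $B$, so the old entries do not change, and $Z_{jk}=Z'_{js}$ for old $j$ and $k\in B$. The restriction $Z''$ of $Z$ to $B$ is the impedance matrix of $B$ fed through a single line of resistance $Z_{ss}$.

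If $B$ is meshed and satisfies \eqref{ratio}, then $Z''$ satisfies \eqref{Pick} by the calculation above. If $B$ is a single line $sk$, then $Z''$ satisfies \eqref{Pick} strictly, since $\xi=e_s-e_k$ gives $1/Z_{kk}-1/Z_{ss}<0$.

Let $\pi$ collapse $B$ to $s$, and let $\rho$ collapse the old part to $s$. The description of $Z$ just given means that
\begin{equation}
D_{jk}=D'_{\pi(j)\pi(k)}+D''_{\rho(j)\rho(k)}-D_{ss}\ .
\end{equation}
For $\xi$ with zero sum we get $\xi^*D\xi=\xi'^*D'\xi'+\xi''^*D''\xi''$, where $\xi'$ and $\xi''$ are the push-forwards of $\xi$ under $\pi$ and $\rho$. Both have zero sum, and they vanish together only if $\xi=0$. So the Pick condition and its strictness are inherited at each step. This proves Proposition 2, apart from the last claim, which is proved in section \ref{sec:bip}.

\section{Convex Part of $\F$ for Inhomogeneous Networks}\label{sec:cut}

We now work in the setting of Proposition 3. Sums over $e$ run over internal lines, and $\re y_e>0$ for all of them. It is convenient to treat $V_0$ as a variable, so that \eqref{PF} is homogeneous in $(V_0,V)$. For $c\in\C^n$ we have
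\begin{equation}\label{qc}
\re\sum_jc_jS_j=q_c(V)-\re(c_1V_1\bar V_0)\ ,
\end{equation}
where
\[
q_c(V)=\re c_1\,|V_1|^2+\re\sum_e\bar y_e\,\Delta(cV)\,\overline{\Delta V}\ .
\]
Each $S_j$ is a linear function $S_j(X)$ of the matrix $X=(V_k\bar V_l)_{k,l=0}^n$. The relaxation is now
\[
\G=\{S(X):\ X\succeq0,\ X_{00}=1\}\ .
\]
The form $\re\sum_jS_j+\frac12|V_0|^2$ is positive-definite. Hence $\F$ is closed, and the set of matrices $X$ representing a given $S$ is compact. The Jacobian at $V=\one$ is invertible, so $S=0$ is an interior point of $\F$.

The following lemma is a variant of the flat edge argument of \cite{D}. It does not need a topological step.

\medskip\noindent{\bf Lemma 4.} Let $S$ be an interior point of $\G$ with $S\notin\F$. Then there is $c\in\C^n$, with $c_1=a+ib$ and $a>0$, such that
\begin{itemize}
\item[(i)] $q_c\ge0$, and $q_c(V)=0$ for some $V\ne0$ with $V_1=0$;
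\item[(ii)] $\sum_jS_j=|U|^2-U+\sum_e\bar y_e\ell_e$, where all $\ell_e\ge0$ and $\im U=-\kappa\, b/(2a)$ for some $\kappa\ge1$.
\end{itemize}

\noindent{\it Proof.} Choose $X$ representing $S$ with the largest $X_{11}$. This maximum is a finite concave function on $\G$, so it has a supergradient $c$ at $S$. This means that $X$ minimizes $\re\sum_jc_jS_j(X')-X'_{11}$ over all $X'\succeq0$ with $X'_{00}=1$. Denote the minimum by $-\mu$. Then the hermitian form
\[
h(V_0,V)=q_c(V)-|V_1|^2-\re(c_1V_1\bar V_0)+\mu|V_0|^2
\]
is non-negative, and the range of $X$ lies in its kernel.

Setting $V_0=0$ gives $q_c(V)\ge|V_1|^2$. In particular $a=q_c(\one)\ge1$. Restricting $h$ to $V$ proportional to $\one$ gives $4a\mu\ge|c_1|^2$. Differentiating $h$ in $\bar V_0$ shows that every vector in the kernel satisfies $V_1=UV_0$, where $U=2\mu/c_1$.

Write $X$ as a sum of rank one matrices built from kernel vectors, and add up their total injections. This gives (ii) with $\kappa=4a\mu/|c_1|^2$. Since $S\notin\F$, the rank of $X$ is at least two. So the kernel contains a non-zero vector with $V_0=0$. This vector has $V_1=0$ and $q_c(V)=0$, which is (i). \hfill$\square$

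\medskip
Below we show that a point $S$ as in Lemma 4 cannot satisfy the inequality in \eqref{cutA} or \eqref{cutB} strictly. This suffices for Proposition 3. Indeed,  the open half-space meets $\G$: in case (a) near $S=0$, and in case (b) at $V=\one/2$, where $\sum_jS_j=-1/4$. So the interior points of $\G$ in the open half-space are dense in the part of $\G$ lying in the closed half-space. As $\F$ is closed, the sets \eqref{cutA} and \eqref{cutB} coincide with the corresponding convex parts of $\G$.

\subsection{Uniform network behind a transformer}

Put $\tilde c=e^{-i\phi}c$ and $t=\re\tilde c_1/a=\cos\phi+(b/a)\sin\phi$. We claim that (i) forces $t\le\zeta$.

Suppose $t>\zeta$. Let $Z$ be the impedance matrix of the resistive network with internal conductances $|y_e|$ and source resistance $t$. Its entries are $t$ plus non-negative numbers independent of $t$, so \eqref{ratio} holds strictly. By Proposition 2, $Z$ satisfies the strict Pick condition.

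Since $a=\re\tilde c_1/t$, the form $q_c$ is the quadratic part of $\re\sum_j\tilde c_jS_j$ for this resistive network. In the variables $V=Z\bar x$ it reads
\[
2q_c=\sum_{j,k}M_{jk}\,x_j\bar x_k\ ,\qquad M_{jk}=(\tilde c_j+\bar{\tilde c}_k)Z_{jk}\ ,\qquad V_1=t\sum_j\bar x_j\ .
\]
By (i), $M\succeq0$, and there is $x\ne0$ with $\sum_jx_j=0$ on which the form vanishes. The matrix $H=M\circ xx^*$ is positive semi-definite and $\one^*H\one=0$. Hence $H$ is a sum of matrices $\xi\xi^*$ with $\one^*\xi=0$. On the other hand,
\[
\sum_{j,k}D_{jk}H_{jk}=2\re\Big(\sum_j\tilde c_jx_j\sum_k\bar x_k\Big)=0\ .
\]
The strict Pick condition now forces $H=0$. Take $j$ with $x_j\ne0$. Then $M_{jj}=0$, so $\re\tilde c_j=0$ and the whole $j$-th row of $M$ vanishes. From $M_{j1}=0$ we get $\re\tilde c_1=0$, which contradicts $t>0$.

Thus $-b/a\ge(\cos\phi-\zeta)/\sin\phi\ge0$. Since $\im y_e>0$, part (ii) of Lemma 4 gives
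\[
\im\sum_jS_j\le-\im U\le-\frac{\cos\phi-\zeta}{2\sin\phi}\ .
\]
This proves Proposition 3(a).

\subsection{Conservative estimate for arbitrary lines}

Let $E(V)=\sum_e\re y_e\,|\Delta V|^2$ and $u=c-c_1\one$, so that $u_1=0$. For $V$ with $V_1=0$ we have
\[
q_c(V)=aE(V)+b\sum_e\im y_e\,|\Delta V|^2+\re\sum_e\bar y_e\,\Delta(uV)\,\overline{\Delta V}\ .
\]
Lemma 2, with bus $1$ as the ground, gives $E(uV)\le2rE(u)E(V)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eps}
|q_c(V)-aE(V)|\le\epsilon E(V)\ ,\qquad \epsilon=|b|\tan\delta+\frac{\sqrt{2rE(u)}}{\cos\delta}\ .
\end{equation}
Property (i) implies $\epsilon\ge a$. Next, for all real $t$,
\[
0\le q_c(\one-tu)=a-tE(u)+t^2q_c(u)\ .
\]
Hence $E(u)^2\le4a\,q_c(u)\le4a(a+\epsilon)E(u)$, and so $E(u)\le8\epsilon^2$. Substituting this in the definition of $\epsilon$, we obtain
\[
|b|\tan\delta\ge\Big(1-\frac{4\sqrt r}{\cos\delta}\Big)\epsilon\ge\Big(1-\frac{4\sqrt r}{\cos\delta}\Big)a\ ,
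\]
that is, $|b|/a\ge\beta$. Part (ii) of Lemma 4 now gives
\[
\re\sum_jS_j\ge|U-\tfrac12|^2-\tfrac14\ge\frac{\beta^2-1}4\ .
\]
This proves Proposition 3(b).

\section{Examples and Applications}\label{sec:ex}

\subsection{Optimal Power Flow}

Let $Z$ satisfy \eqref{Pick}. Consider an arbitrary convex constraint on $S$, lower limits on the voltages $|V_p|$, and a convex cost depending on $S$ and on the losses, non-decreasing in the latter. In the semidefinite relaxation of this problem $|V_p|^2$ is replaced by $v_p(S,N)$ and the losses by $\one^*N\one$.

By \eqref{least} and \eqref{max}, passing from a feasible $N$ to $N_\star$ keeps $S$, lowers no voltage and does not increase the cost. So the relaxation is exact. An optimal operating point is recovered from the optimal $S$ by Newton's method from the flat start. By Proposition 2 this applies to all homogeneous networks satisfying \eqref{ratio}.

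\subsection{4-bus example}

Take the 4-bus network of \cite{D}, with unit lines $01,02,03,12,23$, but now with complex voltages. Its impedance matrix and the matrix of reciprocals are
\[
Z=\frac18\begin{pmatrix}5&2&1\\2&4&2\\1&2&5\end{pmatrix},\qquad
D=8\begin{pmatrix}1/5&1/2&1\\1/2&1/4&1/2\\1&1/2&1/5\end{pmatrix}.
\]
The vectors $(1,0,-1)$ and $(1,-2,1)$ are $D$-orthogonal, and $\xi^*D\xi$ takes on them the values $-64/5$ and $-24/5$. So \eqref{Pick} holds, and the six-dimensional AC solvability set is convex. The ratio in \eqref{ratio} equals $5$ here, so the Pick condition is more general than Proposition 2.

\subsection{Ring examples}

Consider a homogeneous ring of total resistance $\ell$, with any number of buses, fed at one bus through a resistance $z_s$. The effective resistance between two of its buses is at most $\ell/4$. So all the conclusions of Proposition 1 hold when $\ell\le8(\sqrt2-1)z_s\approx3.3\,z_s$. They remain true if arbitrary homogeneous trees are attached to the ring.

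Some restriction of this kind is needed. Take the ring $1,2,3,4,5$ with
\[
g_{12}=g_{51}=180\ ,\qquad g_{23}=g_{45}=20\ ,\qquad g_{34}=1\ ,
\]
fed at bus $1$ through a conductance $g>2880$. Let $\omega=1+i\sqrt5$ and $c=\one+i\sqrt5\,(0,2,4,-4,-2)$. Expanding \eqref{PF} one finds
\begin{align*}
\re\sum_jc_jS_j={}&(g-2880)|V_1|^2-g\re V_1+\tfrac14\,|\omega^2V_3+\bar\omega^2V_4-72V_1|^2\\
&+2\,|10V_2-\omega V_3-9\bar\omega V_1|^2+2\,|10V_5-\bar\omega V_4-9\omega V_1|^2\ .
\end{align*}
The minimizers form a complex line $V+t\chi$, $t\in\C$, on which $V_1\ne0$ is fixed. Its direction is
\[
\chi=(0,\ 6\bar\omega,\ 10\bar\omega^2,\ -10\omega^2,\ -6\omega)\ .
\]
Since $\chi_2+\chi_5\ne0$, the injection $S_1$ is an injective real affine function of $t$. At the same time $\re\sum_jS_j$ is strictly convex in $t$. So this flat edge is a paraboloid, and $\F$ is not convex. The ratio in \eqref{ratio} equals $1+19g/360$. Hence the best constant in \eqref{ratio} that guarantees convexity lies between $2\sqrt2-1$ and $153$.

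\subsection{Complete bipartite example}\label{sec:bip}

Take the complete bipartite graph $K_{m,m}$ with conductances $1/m$. Join each of its $2m$ buses to the slack by a conductance $\gamma=1/(2mz)$, where $0<z<1$. Let $\xi=\pm1$ on the two sides. The eigenvalues of $Y$ are $\gamma$ on $\one$, $2+\gamma$ on $\xi$, and $1+\gamma$ on their orthogonal complement. Therefore
\[
(1+\gamma)Z=I+z\,\one\one^T-\epsilon\,\xi\xi^T\ ,\qquad \epsilon=\frac1{2m(2+\gamma)}\ .
\]
As $m\to\infty$ the ratio in \eqref{ratio} tends to $1+1/z$, while
\[
\frac{\xi^TD\xi}{2m(1+\gamma)}=\frac1{1+z-\epsilon}+\frac{m-1}{z-\epsilon}-\frac m{z+\epsilon}\ \longrightarrow\ \frac{1-z}{2z^2(1+z)}>0\ .
\]
Taking $z$ close to $1$, we obtain networks that violate \eqref{Pick} with ratios arbitrarily close to $2$. This completes the proof of Proposition 2.

\subsection{3-bus example}

The chain $0,1,2$ considered in \cite{DT} shows the sharpness of Proposition 3. Let $y_{01}=1$, $\arg y_{12}=\phi\in(0,\pi/2)$ and $c_1=c_2=1-i\cot\phi$. The function \eqref{qc} is then independent of $V_2$, and it is minimal at $V_1=(1+i\cot\phi)/2$. On this flat edge $S_1$ is an injective real affine function of $t=V_2-V_1$, and
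\[
S_1+S_2=\frac{\cot^2\phi-1}4-\frac i2\cot\phi+\bar y_{12}\,|t|^2\ .
\]
This is a paraboloid. Its apex lies on the hyperplane that bounds \eqref{cutA}, because $\zeta=0$ for a tree. It also lies on the limit of the hyperplane that bounds \eqref{cutB}, with $\delta=\phi$, as $|y_{12}|\to\infty$. Moving either hyperplane past the apex destroys convexity.

\begin{thebibliography}{99}
\bibitem{D} A.~Dymarsky, On the convexity of image of a multidimensional quadratic map, arXiv:1410.2254.
\bibitem{DT} A.~Dymarsky, K.~Turitsyn, Convexity of solvability set of power distribution networks, arXiv:1803.11197.
\bibitem{DGVP} A.~Dymarsky, E.~Gryazina, S.~Volodin, B.~Polyak, Geometry of quadratic maps via convex relaxation, arXiv:1810.00896.
\bibitem{RG} M.~Ramana, A.~J.~Goldman, Quadratic maps with convex images, RUTCOR research report, Rutgers University.
\bibitem{HD} I.~A.~Hiskens, R.~J.~Davy, Exploring the power flow solution space boundary, IEEE Trans. Power Syst. 16 (2001) 389--395.
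\bibitem{DMS} K.~Dvijotham, E.~Mallada, J.~W.~Simpson-Porco, High-voltage solution in radial power networks: existence, properties and equivalent algorithms, arXiv:1706.05290.
\bibitem{BZ} S.~Bolognani, S.~Zampieri, On the existence and linear approximation of the power flow solution in power distribution networks, IEEE Trans. Power Syst. 31 (2016) 163--172.
\bibitem{CS} B.~Cui, X.~A.~Sun, Solvability of power flow equations through existence and uniqueness of complex fixed point, arXiv:1904.08855.
\bibitem{SL} S.~Sojoudi, J.~Lavaei, Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure, SIAM J. Optim. 24 (2014) 1746--1778.
\bibitem{Low} S.~H.~Low, Convex relaxation of optimal power flow, Part II: Exactness, arXiv:1405.0814.
\bibitem{AM} J.~Agler, J.~E.~McCarthy, Complete Nevanlinna--Pick kernels, J. Funct. Anal. 175 (2000) 111--124.
\bibitem{JM} M.~T.~Jury, R.~T.~W.~Martin, Factorization in weak products of complete Pick spaces, Bull. Lond. Math. Soc. 51 (2019) 223--229.
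\bibitem{AHMR} A.~Aleman, M.~Hartz, J.~E.~McCarthy, S.~Richter, Free outer functions in complete Pick spaces, Trans. Amer. Math. Soc. 376 (2023) 1929--1978.
\bibitem{Wilson} G.~Wilson, Factorization of the covariance generating function of a pure moving average process, SIAM J. Numer. Anal. 6 (1969) 1--7.
\bibitem{SV} H.~Schneider, M.~Vidyasagar, Cross-positive matrices, SIAM J. Numer. Anal. 7 (1970) 508--519.
\bibitem{K} D.~L.~Kleinman, On an iterative technique for Riccati equation computations, IEEE Trans. Automat. Control 13 (1968) 114--115.
\bibitem{DH} T.~Damm, D.~Hinrichsen, Newton's method for a rational matrix equation occurring in stochastic control, Linear Algebra Appl. 332--334 (2001) 81--109.
\end{thebibliography}

\end{document}
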